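# A Classification of the Constraint Subspaces of Semidefinite Programs Whose Central Paths Have Uniformly Bounded Curvature Integral

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The cost of following the central path of a linear program (LP) can be measured by the curvature integral of Sonnevend, Stoer and Zhao [16]. Building on Vavasis and Ye [17], Monteiro and Tsuchiya [11] bounded this integral, taken over the whole path, in terms of the constraint matrix alone. A path may need exponentially many straight pieces [2], but for a fixed matrix no choice of right-hand side and objective makes their number arbitrarily large (see also [3]).

For the semidefinite program (SDP)

$$\min\ \mathrm{tr}(CP),\quad \text{s.t. } P\in E_0+\mathcal V,\ P\succeq 0, \tag{1.1}$$

Ohara [12] proposed to follow the path in the dual coordinate $P^{-1}$. He showed that no iteration is needed when the feasible region is $\nabla^*$-autoparallel, for instance when $E_0=0$ and the subspace $\mathcal V$ is a Jordan subalgebra containing $I$. In general he related the predictor step to the second fundamental form, in order to see how complexity depends on the structure of the problem. The first result was extended to symmetric cones in [13]. The second was developed into asymptotic iteration counts by curvature integrals in [14, 8, 9].

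On the other hand, SDPs without strict complementarity have central paths that involve fractional powers of the parameter [4]. Such instances are exceptional [1], but they occur even for the constraints of the max-cut relaxation [5]. So the LP bound cannot be expected for every $\mathcal V$. To our knowledge, it has not been determined which subspaces have such a bound.

This paper determines them, and thereby shows how far Ohara's zero curvature can be relaxed to curvature bounded in terms of $\mathcal V$. Up to congruence, they are exactly the spaces

$$\left\{\begin{pmatrix} * & * & U\\ * & K & 0\\ U^T&0&0\end{pmatrix}\ \middle|\ K\in\mathcal K,\ U\in\mathcal U\right\}. \tag{1.2}$$

Here the stars are free and $\mathcal U$ is any space of rectangular matrices. The space $\mathcal K$ has dimension or codimension at most one, or is an eigenspace of $K\mapsto TKT^T$ with $T^2=\pm I$.

Section 2 collects preliminaries. Section 3 shows that for the spaces (1.2), every central path has curvature integral at most $13n$, where $n$ is the order of the matrices.

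Next, Sections 4 and 5 prove the lower bound. For every other subspace and every $\tau>1$, there are strictly feasible data, depending on $\tau$, for which the curvature integral over $1\le t\le\tau$ is at least $0.6\log\tau$. On this range, every predictor step that meets Ohara's criterion multiplies $t$ by less than 14. Any polygon in a fixed neighborhood of the path needs $\Omega(\log\tau)$ pieces.

Finally, Section 6 lists the Jordan subalgebras containing $I$ that have the bound. It also treats affine scaling trajectories with arbitrary initial points.

We impose no block structure on $E_0$, so a diagonal $\mathcal V$ does not make (1.1) an LP. The lower bounds concern straight predictors, and not reparametrized higher-order ones as in [10]. Reducing a pathology of SDP to a small forbidden pattern is an idea of Pataki [15], who used it for the failure of strong duality. We also borrow initial spaces and generic flags from commutative algebra [6, Ch. 15], and the language of minors from matroid theory.

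**Notation:** $Sym(n)$ and $PD(n)$ are the sets of real symmetric and positive definite matrices of order $n$. We put $\|W\|_P:=\|P^{-1/2}WP^{-1/2}\|_F$, and $\perp$ refers to the trace pairing. With $\mathbb E:=\mathbf R^n$ and $ab:=(ab^T+ba^T)/2$, we identify $Sym(n)$ with the space $S^2\mathbb E$ of quadratic forms on $\mathbb E^*$. Thus $\mathcal V^\perp\subset S^2\mathbb E^*$. For subspaces $F,G\subset\mathbb E$, $FG$ is the span of the products $ab$ with $a\in F$, $b\in G$, and $S^2F:=FF$.

**Convention:** *Generic* means outside a set of measure zero. In a generic flag, some of the members may be regarded as generic once the others are fixed, by Fubini's theorem.

## 2 Preliminaries for Central Paths

We assume that (1.1) and its dual are strictly feasible, so we may take $E_0,C\in PD(n)$. For $G\in PD(n)$, the function $\mathrm{tr}(GP)-\log\det P$ has a unique minimizer on $\mathcal L:=PD(n)\cap(E_0+\mathcal V)$. It is characterized by

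$$P-E_0\in\mathcal V,\qquad P^{-1}-G\in\mathcal V^\perp. \tag{2.1}$$

By the implicit function theorem it depends smoothly on $E_0$, $G$ and the point $\mathcal V$ of the Grassmannian. The choice $G=tC$, $t>0$, gives the *central path* $P(t)$. The choice $G=E_0^{-1}+tC$, $t\ge0$, gives the *affine scaling trajectory* starting at $E_0$.

On either curve put $Z(t):=P(t)^{-1}$. Then $PZ''P=2P'ZP'-P''$, with $P''\in\mathcal V$ and $Z''\in\mathcal V^\perp$. Hence

$$\|Z''\|_Z=\min_{W\in\mathcal V}\|2P'ZP'-W\|_P. \tag{2.2}$$

This is the norm of the second fundamental form $H^*(P',P')$ of $\mathcal L$ for the connection $\nabla^*$ of [12]. Following [14, 8], up to normalization, define

$$\kappa(P):=\int_0^\infty\|Z''(t)\|_{Z(t)}^{1/2}\,dt. \tag{2.3}$$

Let $\bar\kappa(\mathcal V)$ be the supremum of $\kappa(P)$ over all central paths of $\mathcal V$, that is, over all $E_0,C\in PD(n)$.

Three rules follow directly from (2.1).

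**P1) Congruence.** For nonsingular $g$, the curve $gP(t)g^T$ is a central path of $g\mathcal Vg^T$ with the same value of (2.2).

**P2) Duality.** The curve $(tP(t))^{-1}$ is a central path of $\mathcal V^\perp$. Its integral (2.3) equals $\int\|d^2P/d\mu^2\|_P^{1/2}d\mu$, where $\mu=1/t$.

**P3) Direct sums.** Let $\mathcal V=\mathcal V_1\oplus\mathcal U\oplus\mathcal V_2$, where $\mathcal V_1,\mathcal V_2$ lie in the two diagonal blocks and $\mathcal U$ is off-diagonal. If $P_i$ is a central path of $\mathcal V_i$, then $\mathrm{diag}(P_1,P_2)$ is a central path of $\mathcal V$.

Rules P1 and P3 also hold for affine scaling trajectories.

## 3 Elementary Subspaces

**Definition:** A subspace $\mathcal K\subset Sym(k)$, $k\ge0$, is a *core* if

i) it has dimension at most one, or

ii) it has codimension at most one, or

iii) $\mathcal K=\{K\mid TKT^T=\sigma K\}$, where $T$ is real, $T^2=\pm I$ and $\sigma=\pm1$.

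A subspace is *elementary* if it is congruent to a space (1.2) in which $\mathcal K$ is a core. Blocks may be empty.

Equivalently, there are a decomposition $\mathbb E=B\oplus A\oplus B'$ and a core $\mathcal K\subset S^2A$ such that

$$B(B+A)+\mathcal K\ \subset\ \mathcal V\ \subset\ B\mathbb E+\mathcal K. \tag{3.1}$$

In case iii), let $A_1,A_2$ be the eigenspaces of $T$, which are real or complex conjugate. Then $\mathcal K_{\mathbf C}$ is $S^2A_1+S^2A_2$ or $A_1A_2$. Every real or conjugate splitting $A_{\mathbf C}=A_1\oplus A_2$ arises in this way.

Congruent copies and orthogonal complements of cores are cores. Reversing the order of the blocks therefore shows that $\mathcal V^\perp$ is elementary whenever $\mathcal V$ is.

**Lemma 3.1:** If $\mathcal K\subset Sym(k)$ has dimension or codimension at most one, then $\bar\kappa(\mathcal K)\le13k$.

*Proof:* By P2 it suffices to bound both (2.3) and the integral in P2 for $\mathcal K=\mathbf RJ$. By P1 we may assume that $P(1)=I$, so that we can take $E_0=C=I$, and that $J$ is diagonal. If $\mathrm{tr}J=0$, the path is constant and both integrals vanish.

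Otherwise normalize $\mathrm{tr}J=1$. Then $P=I+\xi J$ with $t=\sum_i1/(\xi-r_i)$, where the $r_i$ are the roots of $\det P$. Since $t>0$, some root lies to the left of $\xi$. Shift the variable so that the largest such root is $0$, and put

$$u_i:=\frac{\xi}{\xi-r_i},\qquad v_i:=u_i(1-u_i),\qquad s_j:=\sum_iu_i^j,\qquad D:=\xi\frac d{d\xi}.$$

Then $Du_i=v_i$ and $s_1=\xi t>0$.

For a left root we have $0<u_i\le1$ and $\int_0^\infty|v_i|^{1/2}d\xi/\xi\le\pi$. For a right root we have $u_i<0$, and the integral from $0$ to $\xi$ is $2\,\mathrm{artanh}\sqrt{\xi/r_i}\le2|u_i|^{1/2}$. Let there be $k_+$ left and $k_-$ right roots. As $s_1>0$, the right roots satisfy $\sum|u_i|\le k_+$, so they contribute at most $2\sqrt{k_+k_-}\le k$. Thus, over the whole path,

$$\int\sum_i|v_i|^{1/2}\,\frac{d\xi}{\xi}\le(\pi+1)k. \tag{3.2}$$

By (2.2), $\|Z''\|_Z\le2(\xi'/\xi)^2\sum|v_i|$. Hence $\kappa(P)\le\sqrt2(\pi+1)k$.

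For the second integral put $\lambda:=s_1/\sqrt{s_2}$. Then $d\xi/d\mu=\lambda^2$, and

$$\Big\|\frac{d^2P}{d\mu^2}\Big\|_P^{1/2}d\mu=\Big(\frac{2\sqrt{s_2}\,|D\lambda|}{\lambda}\Big)^{1/2}\frac{d\xi}\xi, \tag{3.3}$$

$$\sqrt{s_2}\,D\lambda=\sum_iv_i\Big(1-\frac{\lambda u_i}{\sqrt{s_2}}\Big)=-s_2\big(1-\lambda s_3s_2^{-3/2}\big). \tag{3.4}$$

Where $\lambda\ge1/2$, the first expression in (3.4) bounds (3.3) by $\sqrt6\sum|v_i|^{1/2}d\xi/\xi$. Where $\lambda<1/2$, the second gives $D\lambda\le-\sqrt{s_2}/2$. That part of the path is therefore one interval on which $\lambda$ is monotone, and it contributes at most $\int_0^{1/2}2\lambda^{-1/2}d\lambda=2\sqrt2$. The total is at most $\sqrt6(\pi+1)k+2\sqrt2\le13k$. Q.E.D.

**Theorem 3.2:** If $\mathcal V$ is elementary with a core of order $k$, then $\bar\kappa(\mathcal V)\le13k$.

*Proof:* Take a central path of the space (1.2), and write $P(1)=gg^T$ with $g$ upper triangular. An upper triangular congruence preserves the form (1.2) and replaces $\mathcal K$ by a congruent core. So we may assume $E_0=C=I$. By (2.1), the path is then

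$$P(t)=\mathrm{diag}\big(t^{-1}I,\ P_{\mathcal K}(t),\ I\big),$$

where $P_{\mathcal K}$ is the central path of $\mathcal K$ with identity data. Only the middle block contributes to $Z''$. Lemma 3.1 settles cases i) and ii).

In case iii) we use the classical reduction of a pair of subspaces. If $T^TTu=\nu u$ with $u\neq0$, then $T^Tu=\pm\nu^{-1}Tu$. So $\mathrm{span}\{u,Tu\}$ is invariant under both $T$ and $T^T$. By induction, an orthogonal change of basis makes $T$ block diagonal with blocks of order at most two, and $P_{\mathcal K}$ splits accordingly by P3. Every subspace of $Sym(1)$ or $Sym(2)$ is covered by Lemma 3.1, and the integrand of (2.3) is subadditive over blocks. Q.E.D.

**Remark:** Linear growth in $k$ does occur. For the diagonal subspace of $Sym(2)$, with $C=I$ and $(E_0)_{12}=1$, we get $Z_{12}=(1-\sqrt{1+4t^2})/2$, so $\kappa>0$. Take $h$ copies with widely separated scalings of $C$. By P3 this gives $\bar\kappa(Sym(h)\oplus Sym(h))=\Omega(h)$.

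## 4 Hard Subspaces

### 4.1 A model path

Let $z,y,x$ be the standard basis of $\mathbf R^3$, in this order, and put

$$\mathcal B_2:=\mathrm{span}\{z^2,\ y^2+2xz\},\qquad\mathcal B_3:=\mathcal B_2+\mathbf R\,zy.$$

By (2.1), both spaces have the central path

$$\Gamma(t)=\begin{pmatrix}3t^{-1}&0&t^{-1/2}\\0&t^{-1/2}&0\\t^{-1/2}&0&1\end{pmatrix},\qquad
\Gamma(t)^{-1}=\frac12\begin{pmatrix}t&0&-t^{1/2}\\0&2t^{1/2}&0\\-t^{1/2}&0&3\end{pmatrix}. \tag{4.1}$$

This is a familiar kind of example without strict complementarity. A direct calculation gives $t^2\|Z''\|_Z=\sqrt3/4$ for all $t$. The dual path $(t\Gamma)^{-1}$ becomes $\Gamma$ after congruence by $\mathrm{diag}(\sqrt2,1,-\sqrt2)$ and reversal of the basis.

**Definition:** A *degeneration* of $\mathcal V$ is a limit of congruent copies of $\mathcal V$. We call $\mathcal V$ *hard* if some degeneration has a central path of the form $\mathrm{diag}(\Gamma(t),R(t))$, where the second block may be empty.

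A degeneration of a degeneration is again a degeneration. By P2, $\mathcal V$ is hard if and only if $\mathcal V^\perp$ is.

**Theorem 4.1:** Let $\mathcal V$ be hard and $\tau>1$. There are $E_0,C\in PD(n)$ whose central path has the following properties for all $1\le t_a<t_b\le\tau$.

i) $t^2\|Z''\|_Z\ge2/5$ on $[1,\tau]$. Hence this interval contributes at least $0.6\log\tau$ to $\kappa(P)$.

ii) Let $\hat Z:=Z(t_a)+(t_b-t_a)Z'(t_a)$ be the predictor of [12]. If $\hat Z\succ0$ and $\|\hat Z-Z(t_b)\|_{\hat Z}\le1/2$, then $t_b<14t_a$.

iii) Let $r\ge0$. Suppose one straight line contains, for each $t\in[t_a,t_b]$, a matrix $\hat Z$ with $e^{-r}Z(t)\preceq\hat Z\preceq e^rZ(t)$. Then $\log(t_b/t_a)\le24r+5$. The same holds with $P$ in place of $Z$.

*Proof:* All three assertions are invariant under congruence. By smooth dependence on the subspace, congruent copies of $\mathcal V$ have central paths that converge to $\mathrm{diag}(\Gamma,R)$ in $C^2[1,\tau]$. We take one close enough to the limit. This gives i), since $\sqrt3/4>2/5$.

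The hypothesis of ii) implies $\hat Z\preceq2Z(t_b)$. For the limit path, the ratio of the $(2,2)$ entries of $\hat Z$ and $Z(t_b)$ is $(1+\rho)/(2\sqrt\rho)$, where $\rho=t_b/t_a$. For $\rho\ge14$ this is at least $15/(2\sqrt{14})>2$.

For iii), take the three matrices on the line that belong to $t_a$, $\sqrt{t_at_b}$ and $t_b$. They are linearly dependent, so their first three diagonal entries form a singular $3\times3$ matrix. Put $\theta:=(t_b/t_a)^{1/4}$. After scaling and reordering rows and columns, its entries are $\theta^{ij}$, $0\le i,j\le2$, up to factors between $e^{-r'}$ and $e^{r'}$, where $r':=r+1/50$.

In the determinant, the identity permutation contributes at least $e^{-3r'}\theta^5$. Each of the three odd permutations contributes at most $e^{3r'}\theta^4$ in absolute value. Hence $\theta\le3e^{6r'}$, which gives the claim. Q.E.D.

The norm in ii) is the quantity $r(\underline\eta^*)$ that the step rule of [12, Section 5.2] keeps at most $1/2$.

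### 4.2 Minors

Give weights $\omega_i$ to the vectors of a basis of $\mathbb E$, and the same weights to the dual basis. The *initial space* $\mathrm{in}(\mathcal V)$ is spanned by the highest-weight parts of the members of $\mathcal V$. It is the limit of the congruent copies under $\mathrm{diag}(e^{s\omega_i})$ as $s\to\infty$, so it is a degeneration. Its orthogonal complement is spanned by the lowest-weight parts of the members of $\mathcal V^\perp$.

**Definition:** For $F\subset\mathbb E$, the *restriction* of $\mathcal V$ is $\mathcal V|F:=\mathcal V\cap S^2F$. The *contraction* $\mathcal V/F$ is the image of $\mathcal V$ in $S^2(\mathbb E/F)$. A *minor* is the result of a sequence of these operations.

In other words, $\mathcal V/F$ consists of the forms of $\mathcal V$ evaluated on $F^\perp$ only. We have $(\mathcal V|F)^\perp=\mathcal V^\perp/F^\perp$ and $(\mathcal V/F)^\perp=\mathcal V^\perp|F^\perp$.

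**Lemma 4.2:** A subspace with a hard minor is hard.

*Proof:* Give weight $0$ to $F$ and weight $1$ to a complement. Then $\mathrm{in}(\mathcal V)=(\mathcal V|F)\oplus\mathcal U\oplus(\mathcal V/F)$ with $\mathcal U$ off-diagonal. Degenerate the hard summand by block diagonal congruences, and pass to a subsequence along which the images of $\mathcal U$ converge. Now apply P3. Q.E.D.

**Lemma 4.3:** A two-dimensional subspace with a member of rank at least three is hard.

*Proof:* After a generic contraction we may assume $n=3$. The space has a nonsingular member. It also has a nonsingular indefinite member $W_1$, as simultaneous diagonalization shows if the first one is definite.

Let $W_2$ be an independent member. The real zeros of $W_1$ determine it up to a scalar, so some $\ell\in\mathbb E^*$ satisfies $W_1(\ell)=0\ne W_2(\ell)$. Choose a basis $z,y,x$ with $z^*=\ell$ and $W_1=\pm(y^2+2xz)$. Then $W_2$ involves $z^2$. For the weights $1,0,-1$, the initial space is $\mathcal B_2$. Q.E.D.

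For a flag $F_0\subsetneq F$ there are two natural minors on $F/F_0$:

$$\mathcal D:=(\mathcal V|F)/F_0\ \subset\ \mathcal C:=(\mathcal V/F_0)|(F/F_0),\qquad\mathcal C^\perp=(\mathcal V^\perp|F_0^\perp)/F^\perp. \tag{4.2}$$

For the coordinate minors of an LP, the two always agree. For SDP they need not, and the next lemma turns their difference into curvature.

**Lemma 4.4:** Let $\mathcal V$ be not hard, and let the flag $F_0\subsetneq F$ be generic. Then every sequence of restrictions and contractions that reduces $F/F_0$ to dimension one gives the same result for $\mathcal D$ and $\mathcal C$. In particular, they contain the same real squares and have the same real common zeros.

*Proof:* We may assume $0\ne\mathcal V\ne S^2\mathbb E$. First let $F_0=\mathbf Rx$ and $F=\ker\ell$. Write $\mathbb E=\mathbf Rz\oplus A\oplus\mathbf Rx$ with $F=A\oplus\mathbf Rx$, and give the summands weights $1,0,-1$. Let $\mathcal W_0\subset S^2A\oplus\mathbf R\,xz$ be the part of $\mathrm{in}(\mathcal V)$ of weight zero. Then

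$$\mathcal D=\mathcal W_0\cap S^2A,\qquad\mathcal C=\text{the projection of }\mathcal W_0\text{ to }S^2A. \tag{4.3}$$

Suppose $\mathcal D\ne\mathcal C$. Then $\mathcal W_0\not\subset S^2A$ and $xz\notin\mathcal W_0$. In terms of matrix-vector products, the first fact gives $W\in\mathcal V$ with $W\ell=x$. The second gives $Y\in\mathcal V^\perp$ with $Yx=\ell$.

Since $\ell$ is generic, the space $\mathcal V\ell$ is not contained in $\ker\ell$. It contains the generic vector $x$ of $\ker\ell$, so $\mathcal V\ell=\mathbb E$. Dually, $\mathcal V^\perp x=\mathbb E^*$. Thus $\mathrm{in}(\mathcal V)$ contains everything of positive weight and has no part of negative weight:

$$\mathrm{in}(\mathcal V)=z(\mathbf Rz+A)\oplus\mathcal W_0. \tag{4.4}$$

Apply the given operations to $A$, keeping $z$ and $x$. Each of them preserves the form (4.4) and the relations (4.3). If the final results differ, we arrive at $A=\mathbf Ry$ and $\mathcal W_0=\mathbf R(y^2+\gamma xz)$ with $\gamma\ne0$. Then (4.4) is congruent to $\mathcal B_3$, contrary to Lemma 4.2.

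In general, refine $F_0\subset F$ to a generic complete flag $(G_i)$, and perform the operations in (4.2) one dimension at a time. We pass from $\mathcal D$ to $\mathcal C$ by finitely many exchanges of an adjacent restriction and contraction. Each exchange acts on a minor on some $G_j/G_i$. This minor is not hard, and it does not depend on the members of the flag strictly between $G_i$ and $G_j$. So the pair $G_{i+1}/G_i\subset G_{j-1}/G_i$ is generic for it, and the first case applies.

Finally, squares are detected by restricting to a line, and common zeros by contracting a hyperplane. Q.E.D.

## 5 General Case

### 5.1 The smallest generic restriction

In this subsection $\mathcal V$ is not hard and $0\ne\mathcal V\ne S^2\mathbb E$. Let $p=p(\mathcal V)$ be the least dimension of a generic $F$ with $\mathcal V|F\ne0$. Since squares span $S^2\mathbb E$, we have $2\le p\le n$. Take a generic flag $F_0\subset F_1\subset F$ of dimensions $p-2,p-1,p$, and put

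$$\mathcal Q:=\mathcal V|F,\qquad\mathcal Q^*:=\mathcal V^\perp|F_0^\perp,\qquad d:=\dim\mathcal Q,\qquad d^*:=\dim\mathcal Q^*.$$

From now on $\mathcal D,\mathcal C$ are the minors (4.2) on the plane $F/F_0$. Thus $\mathcal D$ and $\mathcal C^\perp$ are obtained by evaluating the forms of $\mathcal Q$ and $\mathcal Q^*$ on generic planes.

**Lemma 5.1:** We have $p(\mathcal V^\perp)=n-p+2$, so duality exchanges the roles of $\mathcal Q$ and $\mathcal Q^*$. If $d\ge2$, then $d^*=1$, $\mathcal D=\mathcal C$ and $\dim\mathcal D=2$.

*Proof:* Since $\mathcal V|F_1=0$, Lemma 4.4 shows that both minors on $F_1/F_0$ vanish. By (4.2), $\mathcal Q^*\ne0$.

Since $\mathcal Q/F_1\ne0$, both minors on $F/F_1$ are nonzero. Hence $(\mathcal V^\perp|F_1^\perp)/F^\perp=0$. As $F^\perp$ is a generic hyperplane of $F_1^\perp$, we get $\mathcal V^\perp|F_1^\perp=0$. This proves the first claim.

The second follows from $\dim\mathcal D\ge\min(d,2)$, $\dim\mathcal C^\perp\ge\min(d^*,2)$ and $\dim\mathcal D+\dim\mathcal C^\perp\le3$. Q.E.D.

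**Lemma 5.2:** If $d\ge2$, then either the members of $\mathcal Q$ have a common linear factor, or $\mathcal Q_{\mathbf C}=\mathrm{span}\{a^2,b^2\}$ with $a,b$ independent.

*Proof:* We first show that all members of $\mathcal Q$ have rank at most two. For $d=2$ this follows from Lemmas 4.2 and 4.3.

Let $d\ge3$. For generic $u\in F^*$, let $\mathcal Q_u$ be the hyperplane of the forms in $\mathcal Q$ that vanish at $u$. By Lemma 5.1 and continuity, $\mathcal Q$ has dimension at most two on every plane. So two independent forms $g,h\in\mathcal Q_u$ become dependent on every plane through $u$. This is the polynomial identity $(gu)\,h=(hu)\,g$.

The linear forms $gu$ and $hu$ are independent, because $\mathcal V|\ker u=0$ by the minimality of $p$. Hence $gu$ divides $g$, and $g$ has rank at most two. There are infinitely many distinct hyperplanes $\mathcal Q_u$, so the rank bound holds on all of $\mathcal Q$.

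The rest is classical. Over $\mathbf C$, choose a member $ab$ of rank two and extend $a,b$ to a basis. Write any member as

$$g=\alpha a^2+\beta b^2+\gamma ab+aa'+bb'+g',$$

where $a',b',g'$ involve only the other basis vectors. We may change $\gamma$ freely, and the vanishing of the Schur complement reads

$$(\gamma^2-4\alpha\beta)g'=\gamma a'b'-\beta a'^2-\alpha b'^2.$$

Hence $g'=0$, $a'b'=0$ and $\beta a'^2+\alpha b'^2=0$. All coefficients are linear in $g$. So, say, $b'$ vanishes identically, and then $\beta$ or $a'$ does too.

If $\beta\equiv0$, then $a$ is a common factor. If $a'\equiv0$, then $\mathcal Q$ consists of binary forms and $d=\dim\mathcal D=2$. The annihilator of $\mathcal Q$ among binary forms is spanned by a form of rank one or two, which gives the two alternatives. Q.E.D.

We shall recover $\mathcal V$ from the projective variety

$$\mathcal X:=\{[a]\in\mathbf P(\mathbb E_{\mathbf C})\mid a^2\in\mathcal V_{\mathbf C}\}.$$

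We use the following standard facts [7, Lecture 18]. If a generic $\mathbf P^{p-1}\subset\mathbf P^{n-1}$ meets a variety in exactly $j$ points, $0<j<\infty$, then the variety has dimension $n-p$ and its top-dimensional part has degree $j$. In degree one, that part is a linear space. In degree two, it is a pair of linear spaces, or an irreducible quadric hypersurface in a linear space. These facts apply to generic real $F$, since a proper complex subvariety of the Grassmannian meets the real points in a null set.

The variety $\mathcal X$ is invariant under conjugation. In particular,

$$\mathcal Q\text{ is spanned by a square}\ \Longrightarrow\ S^2M\subset\mathcal V\text{ for a real }M\text{ with }\dim M=n-p+1. \tag{5.1}$$

### 5.2 Classification

**Theorem 5.3:** A subspace that is not hard is elementary.

*Proof:* The spaces $0$ and $S^2\mathbb E$ are elementary. For the others, both properties are invariant under duality. By Lemmas 5.1 and 5.2, three cases remain.

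*Case A: $d=d^*=1$.* Here $\mathcal D=\mathbf RW$ and $\mathcal C^\perp=\mathbf RY$, where $W,Y$ are nonzero orthogonal binary forms. If $Y$ were indefinite, $\mathcal C$ would contain two independent real squares, and $\mathcal D$ does not. If $W$ were indefinite, $\mathcal D$ would have two independent real zeros, and $\mathcal C$ does not. By Lemma 4.4 both forms are therefore semidefinite. Being orthogonal, both have rank one.

The planes are generic, so $\mathcal Q$ and $\mathcal Q^*$ are spanned by squares. By (5.1) and its dual, $S^2M\subset\mathcal V$ and $S^2M'\subset\mathcal V^\perp$ with $\dim M+\dim M'=n$. Orthogonality forces $M'=M^\perp$. Thus $S^2M\subset\mathcal V\subset M\mathbb E$, which is (3.1) with $A=0$.

*Case B: $\mathcal Q_{\mathbf C}=\mathrm{span}\{a^2,b^2\}$.* The top-dimensional part of $\mathcal X$ has degree two. By Lemma 5.1 and semicontinuity, *every* complex subspace of dimension $p-2$ lies in the kernel of some nonzero $Y\in\mathcal V^\perp_{\mathbf C}$. Every such $Y$ vanishes on $\mathcal X$.

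B1) Suppose the top part is an irreducible quadric $q=0$ in a space $M$ of dimension $n-p+2$. We may take $M$ and $q$ real, and $q$ has rank at least three. Write $M=B\oplus A$ with $B=\ker q$, and $\mathbb E=M\oplus B'$. The squares of the points of the quadric span $B(B+A)+\mathcal K$, where $\mathcal K:=q^\perp\subset S^2A$. This gives the left inclusion in (3.1).

For any linear $\phi:B'\to A$, take $Y$ whose kernel contains $\{w-\phi w\mid w\in B'\}$. It must be a multiple of the form $b+a+w\mapsto q(a+\phi w)$. As $\phi$ varies, these forms span $\mathbf Rq+A^*B'^*+S^2B'^*$. This gives the right inclusion. Note that here the generator of $\mathcal Q^*$ has the same rank as $q$.

B2) Suppose the top part consists of two distinct subspaces $M_1,M_2\subset\mathbb E_{\mathbf C}$ of dimension $n-p+1$. They are real or conjugate. Take $\ell_1\in M_1^\perp\setminus M_2^\perp$ and $\ell_2\in M_2^\perp\setminus M_1^\perp$. Modulo $\ell_1,\ell_2$, the two spaces $M_i^\perp$ have equal dimension and hence a common complement. This yields a space $G$ of dimension $n-p+2$ with $G\cap M_i^\perp=\mathbf C\ell_i$.

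Take $Y$ whose kernel contains $G^\perp$. It vanishes on both hyperplanes $M_i+G^\perp=\ker\ell_i$, so it is a multiple of $\ell_1\ell_2$. Therefore

$$S^2M_1+S^2M_2\subset\mathcal V_{\mathbf C},\qquad M_1^\perp M_2^\perp\subset\mathcal V_{\mathbf C}^\perp. \tag{5.2}$$

The spaces $B:=M_1\cap M_2$ and $M_1+M_2$ are real. Choose a real complement $A$ of the first in the second, and put $A_i:=M_i\cap A_{\mathbf C}$. Then (5.2) is (3.1) with $\mathcal K_{\mathbf C}=S^2A_1+S^2A_2$.

*Case C: $d\ge2$ and $\mathcal Q$ has a common factor.* Then $\mathcal C=\mathcal D$ has a common factor. So $\mathcal C^\perp$, and hence $\mathcal Q^*$, is spanned by a square. The dual of (5.1) gives $\mathcal V\subset M\mathbb E$, with $f:=\dim M=n-p+1$. If $S^2M\subset\mathcal V$, we finish as in Case A.

Otherwise put

$$N(z):=\{w\mid zw\in\mathcal V\}\quad(z\in M),\qquad N:=\bigcap_{z\in M}N(z).$$

For generic $z\in M$ we have $z\notin N(z)$. Since $\mathcal V\subset M\mathbb E$, we have $\mathcal V|F'=0$ whenever $F'\cap M=0$, and

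$$\mathcal V|F'=z\,(N(z)\cap F')\quad\text{whenever }F'\cap M=\mathbf Rz. \tag{5.3}$$

Given $z$, the generic space $F$ is generic modulo $z$, of codimension $f-1$. Hence $\dim N(z)=d+f-1$, and the image of $N(z)$ in $\mathbb E/M$ has dimension at least $d$.

Let $H\supset M$ be generic of codimension $d-1$. Then $N(z)+H=\mathbb E$ and $\dim(N(z)\cap H)=f$. The minor $\mathcal V_1:=\mathcal V|H$ is not hard. By (5.3), $p(\mathcal V_1)=\dim H-f+1$, and its smallest nonzero generic restriction is spanned by one form $zw$ of rank exactly two.

This restriction is the space $\mathcal Q^*$ of $\mathcal V_1^\perp$. We have seen that the generator of $\mathcal Q^*$ has rank one in Cases A and C, and rank at least three in B1. So $\mathcal V_1^\perp$ falls under B2. By (5.2), there are distinct real or conjugate spaces $N_1,N_2$ of dimension $f$ such that, over $\mathbf C$,

$$N_1N_2\subset\mathcal V_1\subset N_1H\cap N_2H.$$

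Since $N_1N_2$ vanishes modulo $M$, one factor equals $M$, say $N_1$. Then $N_2$ is real and $N_2\subset N\cap H$. Comparing dimensions gives $N(z)\cap H=N_2\subset N$.

Now fix a generic $z$ and vary $H$. The spaces $N(z)\cap H$ contain $N(z)\cap M$, and modulo it they are generic nonzero subspaces of $N(z)$. So they span $N(z)$, and $N(z)=N$.

It follows that $M\mathbb E=MN+MH$, and so $\mathcal V=MN+\mathcal V_1$. Hence

$$MN\subset\mathcal V\subset M\mathbb E\cap N\mathbb E.$$

Write $B:=M\cap N$, $M=B\oplus A_1$ and $N=B\oplus A_2$. This is (3.1) with $\mathcal K=A_1A_2$. Q.E.D.

Theorems 3.2, 4.1 and 5.3 together give the main result.

**Theorem 5.4:** For a subspace $\mathcal V\subset Sym(n)$, the quantity $\bar\kappa(\mathcal V)$ is finite if and only if $\mathcal V$ is elementary, and then $\bar\kappa(\mathcal V)\le13n$. If $\mathcal V$ is not elementary, then for every $\tau>1$ there are strictly feasible data with properties i)–iii) of Theorem 4.1.

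## 6 Jordan Subalgebras and Arbitrary Initial Points

Theorem 4.4 of [12] gives zero curvature for Jordan subalgebras containing $I$ under the hypothesis $E_0=0$. We can now say what remains without that hypothesis.

**Corollary 6.1:** Let $\mathcal V$ be a Jordan subalgebra of $Sym(n)$ containing $I$. Then $\bar\kappa(\mathcal V)<\infty$ if and only if, after an orthogonal change of basis, $\mathcal V$ is one of the following:

- the scalar matrices $\mathbf RI$;
- $Sym(h)\oplus Sym(n-h)$, with $0\le h\le n$;
- the complex Hermitian matrices of order $n/2$, written as real matrices.

*Proof:* These spaces are cores. Conversely, let $\mathcal V$ be elementary. By the QR factorization, the form (1.2) is reached by an orthogonal congruence. The third block is empty because $I\in\mathcal V$. If the first block is not empty, squaring the matrices supported on the first row and column gives $\mathcal V=Sym(n)$.

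Otherwise $\mathcal V$ is a core. Case i) gives $\mathbf RI$. In case iii), $I\in\mathcal V$ forces $\sigma=1$ and $T$ orthogonal. So $\mathcal V$ is the commutant of an orthogonal involution or complex structure.

In case ii), let $\mathcal V=J^\perp$ with $J\ne0$ diagonal. Squaring the symmetric off-diagonal unit matrices gives $J_{ii}+J_{jj}=0$ for $i\ne j$. Hence $n=2$, and $\mathcal V$ is a rotated copy of $Sym(1)\oplus Sym(1)$. Q.E.D.

**Example:** The two algebras of [12, Example 1] fall on opposite sides. The doubly symmetric matrices are the commutant of the exchange matrix, so their central paths have $\kappa\le13n$ for every strictly feasible choice of data. The matrices with a fixed orthonormal eigenbasis are hard for every $n\ge3$.

The algorithm of [12] may also start at any interior point and follow the affine scaling trajectory. If a bound is required for all these curves, only one-variable problems can be added to the autoparallel case.

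**Theorem 6.2:** The integral (2.3) is bounded over the affine scaling trajectories of $\mathcal V$, for all $E_0,C\in PD(n)$, if and only if $\dim\mathcal V\le1$ or $\mathcal V=S^2F$ for a subspace $F$. In the latter case it always vanishes.

*Proof:* If $\mathcal V=S^2F$, then $P'ZP'\in\mathcal V$ and (2.2) vanishes. If $\dim\mathcal V=1$, a trajectory runs monotonically through $\mathcal L$, which is covered, up to one point, by at most two central paths. By (2.2) the integral does not depend on the parametrization, so it is at most $26n$.

For the converse, consider $\mathcal P:=\mathrm{span}\{z^2,zx\}\subset Sym(2)$, with $E_0=I$ and $C=\begin{pmatrix}\epsilon&1\\1&2/\epsilon\end{pmatrix}$. The trajectory is

$$Z(t)=\begin{pmatrix}1+\epsilon t&t\\t&1+t^2/(1+\epsilon t)\end{pmatrix}.$$

As $\epsilon\to0$, we have $\|Z''\|_Z\to2$ uniformly on bounded intervals. So $\mathcal P$ has no bound. By smooth dependence and the proof of Lemma 4.2, a bound passes to degenerations and minors. Every two-dimensional subspace of $Sym(2)$ degenerates to $\mathcal P$, since its annihilator degenerates to a square.

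Suppose $\mathcal V$ has a bound and $\dim\mathcal V\ge2$. Then it has no two-dimensional minor on a plane, and neither does any degeneration. It is elementary by Theorem 5.4, since the tail of a central path is an affine scaling trajectory. We use (3.1).

If $\mathcal K$ is $0$ or $S^2A$, then $S^2F\subset\mathcal V\subset F\mathbb E$ for some $F$. If $\mathcal V\ne S^2F$, take a basis adapted to $F$ and generic weights. The initial space contains $z^2$ and $zx$, but not $x^2$, for some $z\in F$ and $x\notin F$. This is excluded, so $\mathcal V=S^2F$.

It remains to exclude $0\ne\mathcal K\ne S^2A$. A proper subspace of $S^2\mathbb E'$ that contains $z\mathbb E'$, with $z\neq0$, restricts to $\mathcal P$: choose $x$ whose square it does not contain. Applying this to $\mathcal V|(B+A)$ gives $B=0$, so $\mathcal V=\mathcal K$.

If $\mathcal K$ has codimension one, its restriction to a generic plane has dimension two. If $\mathcal K_{\mathbf C}=S^2A_1+S^2A_2$, the same holds for a real plane whose complexification meets both $A_i$.

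If $\mathcal K_{\mathbf C}=A_1A_2$, contract a generic real vector $a_1+a_2$, with $a_i\in A_i$. The images of $a_1$ and $a_2$ span the same real line, and the contraction contains all its multiples. The contraction is proper, because some $A_i$ has dimension at least two, so a nonzero functional vanishes on $a_i$ and on the other eigenspace. Thus it restricts to $\mathcal P$, and all cases are excluded. Q.E.D.
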